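# ONE SEARCH PER LOCAL MINIMIZER: THE EVALUATION COMPLEXITY OF MERGING IN MULTISTART METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistart methods with merging aim at a list with exactly one point in the well of each local minimizer. We determine how many exact function values this takes, up to constants depending on the dimension $n\ge2$, for functions on a box with finitely many local minimizers. Let $\kappa$ bound the ratio of the Lipschitz constant to the smallest well depth. Then $O(\kappa^n)$ evaluations locate every well, but a list without duplicates requires $\Theta(\kappa^{2n-1})$. The upper bound is attained by a deterministic, parameter-free method that samples the walls of a partition into boxes. The lower bound holds for all randomized methods, already for distinguishing one local minimizer from two. More generally, we find the complexity under any prior information on smoothness (from Lipschitz values to Lipschitz gradients), relative steepness and relative depth, and we characterize the guarantees attainable without such information. Finally, for each fixed Lipschitz function and a large Lipschitz bound $L$, the cost of certifying that two points are separated by a ridge is of order $L^{n-1}$ times the least weighted area of a surface between them.

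**Key words.** Global optimization, multistart strategies, direct-search methods, worst-case complexity, adaptation, minimum cuts.

**AMS subject classifications.** 90C56, 90C26, 90C60, 68Q25.

## 1. Introduction.

Consider the bound constrained problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega=[0,1]^n,\qquad n\ge 2,$$

where $f$ has finitely many local minimizers and is accessible only through exact function values. The GLODS method of Custódio and Madeira [6] launches direct searches from many points and merges those that come close to each other. Its aim is a final list with one active point per local minimizer. The analysis in [6] provides a Clarke critical limit point, under a density assumption on the poll directions. It does not say whether the aim can be reached, or at what cost. We determine this cost, over all methods based on function values.

The same aim underlies Multi Level Single Linkage [14] and its successors [12, 9]. Under smoothness and separation assumptions, these methods almost surely start only finitely many local searches, but the guarantees are asymptotic. The covering step of [2] makes refined points of a direct search locally optimal. For Morse functions, [15] uses polynomial approximation to compute a finite set that captures all local minimizers.

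The closest earlier results come from persistent homology [7, 5, 4]. If $f$ is sampled with an error well below the depth of its wells, every true well yields a deep minimum of the sample, and all other minima of the sample are shallow. For a Lipschitz function this takes $O(\kappa^n)$ evaluations, where $\kappa$ bounds the ratio of the Lipschitz constant to the smallest depth. Separating deep from shallow, however, requires a threshold in the units of $f$, which $\kappa$ does not provide. A shallow minimum of the sample may be a true well of a gentle function, or it may drain through an unseen channel of a steep one. A uniform grid fine enough to decide has order $\kappa^{2n}$ points. We know of no earlier lower bound above $\kappa^n$.

Our results are the following. Throughout, $c$ and $C$ denote positive constants depending only on $n$.

* The optimal number of evaluations is $\Theta(\kappa^{2n-1})$ for Lipschitz functions, and $\Theta(\kappa^{(2n-1)/s})$ for smoothness $s\in[1,2]$, with $\kappa$ defined accordingly. Randomization does not help, nor does knowledge of $\kappa$. Knowledge of the number of local minimizers reduces the cost to $O(\kappa^{n/s})$. Thus the decision to merge dominates the cost of finding the wells (Theorem 3.4, Remark 3.5, Corollary 4.3).
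* One formula gives the complexity under arbitrary prior information on smoothness $s\in[1,2]$, relative steepness and relative depth (Theorem 4.2). It yields a necessary and sufficient condition for a complexity guarantee to be attainable without prior information (Theorem 4.4).
* For each individual Lipschitz function, the cost of certifying that two points should not be merged, under a large Lipschitz bound, is given by a weighted minimum cut (Theorem 5.1). This is a counterpart of the volume integral that governs certified global optimization [1, 17].

Several ingredients are borrowed. Our merging rule is the elder rule of persistence [7]. Sampling on separating surfaces is a known way to trap one local solution [11, 3]. The hard functions use the idea of cancelling critical points along a curve [13], and comparing two classes to prove a price of adaptation goes back to Lepskii [10]. Section 5 uses the distance argument of flow–cut duality [8, 16].

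Section 2 describes the algorithm and Section 3 bounds its cost. Section 4 proves the matching lower bounds. Section 5 treats a single merging decision, and Section 6 contains final remarks.

## 2. Merging across box walls.

Topological notions are relative to $\Omega$, and $|\cdot|$ is the Euclidean norm. Let $[f]_1$ be the Lipschitz constant of $f$. For $1<s\le2$, let $[f]_s$ be the Hölder constant of $\nabla f$ with exponent $s-1$. Write $\Delta=\Delta(f)=\max f-\min f$.

ASSUMPTION 2.1. *The function $f$ has a finite number $m$ of local minimizers in $\Omega$, and $[f]_s<\infty$ for some $s\in[1,2]$.*

All local minimizers are then strict. For a local minimizer $x$ and $d>0$, let $W(x,d)$ be the connected component of $\{f<f(x)+d\}$ that contains $x$.

DEFINITION 2.2. *The depth $D=D(f)$ is the largest $d\in(0,\Delta]$ for which each $W(x,d)$ contains only one local minimizer. The sets $W(x)=W(x,D)$ are the wells of $f$. A list is exact if it consists of exactly one point from each well.*

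The wells are disjoint: if two of them met, the one with the lower minimum would be contained in the other. A descent path starting in a well stays in it. The difficulty of $f$ is measured by

$$\kappa_s(f)=\frac{\max\{[f]_s,\Delta(f)\}}{D(f)}\ \ge 1,$$

which does not depend on the units of $f$. Since $\Delta\le\sqrt n\,[f]_1$, the number $\kappa_1$ is within a factor $\sqrt n$ of $[f]_1/D$.

Let $M_h=h\mathbb Z^n\cap\Omega$, and call a length *dyadic* if it is a power of $1/2$. The algorithm divides $\Omega$ into closed cubes, called *boxes*. A *wall* is a facet shared by two boxes. Each box proposes its best point, which is merged into a better one if the walls between them are not high enough.

---

ALGORITHM 2.1 (**Wall search**).

**Initialization.** Choose dyadic lengths $h,w\le H$ and a margin $e\ge0$. Divide $\Omega$ into boxes of side $H$.

1. **Search step:** Evaluate $f$ on $M_h$. For each box $Q$, let $z(Q)$ minimize $f$ on $M_h\cap Q$. Order the boxes by increasing $f(z(Q))$, breaking ties in a fixed way.
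2. **Wall step:** For each wall $F$, evaluate $f$ on $M_w\cap F$ and set $\ell(F)=\min_{M_w\cap F}f-e$.
3. **Merging step:** For each box $Q$, let $U(Q)$ be the union of the boxes reachable from $Q$ by crossing only walls with $\ell(F)\le f(z(Q))$. Declare $Q$ active if it is the first of these boxes in the order. Return the points $z(Q)$ of the active boxes.

---

The number of evaluations is at most

$$C\,(h^{-n}+H^{-1}w^{1-n}).\tag{2.1}$$

The parameters $H$, $w$ and $e$ may be chosen after $f$ has been evaluated on $M_h$. We write $\hat\Delta=\max_{M_h}f-\min_{M_h}f$.

**2.1. A schedule without problem constants.** For $j=1,2,\dots$, stage $j$ runs Algorithm 2.1 with

$$h=H=2^{-j},\qquad w=4^{-j},\qquad e=2^{-js}\hat\Delta .\tag{2.2}$$

Only the margin depends on $s$. The choice $s=1$ gives a parameter-free method for Lipschitz functions. The boxes are those of the $2^n$-Centers strategy of [6], but almost all evaluations are now spent on their walls.

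## 3. Complexity analysis.

We begin with the two estimates through which smoothness enters.

LEMMA 3.1. *For $x,y\in\Omega$ and $t\in[0,1]$,*

$$|f((1-t)x+ty)-(1-t)f(x)-tf(y)|\le[f]_s|x-y|^s.\tag{3.1}$$

*If $x$ lies in an axis-parallel cube in $\Omega$ of side $h$ and dimension at most $n$, then some vertex $v$ satisfies $f(v)\le f(x)+n[f]_sh^s$ and is joined to $x$ by a path on which $f\le f(x)+(n+1)[f]_sh^s$. The same holds, with the same constant $[f]_s$, for $\pm f$ plus any affine function.*

*Proof.* For $s=1$, (3.1) is immediate. For $s>1$, expand $f(x)$ and $f(y)$ to first order about $(1-t)x+ty$; the linear terms cancel.

Apply (3.1) to the segment that crosses the cube through $x$ in a coordinate direction. One endpoint has value at most $f(x)+[f]_sh^s$, and between $x$ and that endpoint $f\le f(x)+2[f]_sh^s$. Repeat from this endpoint with the remaining coordinates. Only (3.1) was used, and it is unaffected by a change of sign or an affine term. □

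**3.1. Exactness of the list.** A large enough margin prevents duplicates.

PROPOSITION 3.2. *Under Assumption 2.1, if $e\ge n[f]_sw^s$, then at most $m$ boxes are active.*

*Proof.* By Lemma 3.1, $f\ge\ell(F)$ on each wall $F$. Let $Q$ be active, let $\tau=f(z(Q))$, and let $Z(Q)$ be the component of $\{f\le\tau\}$ containing $z(Q)$. Every boundary point of $U(Q)$ lies on a wall between a box of $U(Q)$ and a box outside it. On such a wall $f\ge\ell(F)>\tau$. Hence $Z(Q)$ lies in the interior of $U(Q)$.

Suppose that an active box $Q'$ precedes $Q$ and that $Z(Q')$ meets $Z(Q)$. Then $Z(Q')\subset Z(Q)$, so $z(Q')$ is interior to $U(Q)$. Thus $Q'$ is a box of $U(Q)$, contradicting the activity of $Q$. The sets $Z(Q)$ of the active boxes are therefore disjoint.

It remains to find a local minimizer in each. Let $y$ minimize $f$ on $Z(Q)$. Every component of the open set $\{f<f(y)\}$ contains a local minimizer, so there are finitely many components. If $y$ were not a local minimizer, it would lie in the closure of one of them. That component would be contained in $Z(Q)$, contradicting the choice of $y$. □

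A small enough margin prevents the loss of a well.

PROPOSITION 3.3. *Let Assumption 2.1 hold, and suppose that*

1. *$n[f]_sw^s\le e\le D/4$;*
2. *$(n+1)[f]_sh^s\le D/4$;*
3. *on every segment $[y,y']$ contained in a box, $f\le\max\{f(y),f(y')\}+D/4$.*

*Then the list is exact, and its point $z$ in $W(x)$ satisfies $f(z)\le f(x)+n[f]_sh^s$.*

*Proof.* Fix a local minimizer $x$ and put $B=W(x)\cap\{f\le f(x)+D/2\}$. Condition 3 implies:

(∗) if a box meets $B$, then all its points with $f\le f(x)+D/2$ belong to $B$.

By Lemma 3.1 and condition 2, $B$ contains a point of $M_h$ with value at most $f(x)+n[f]_sh^s$. Let $Q$ be the first box, in the order, that meets $B$. Then

$$f(z(Q))\le f(x)+n[f]_sh^s\le f(x)+D/4,$$

and $z(Q)\in B$ by (∗).

Let $F$ be a wall of a box meeting $B$, with $\ell(F)\le f(z(Q))$. It contains a point with value at most $f(z(Q))+e\le f(x)+D/2$. By (∗) this point lies in $B$, so the box across $F$ also meets $B$. By induction, all boxes of $U(Q)$ meet $B$, and hence $Q$ is active.

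Each of the $m$ wells thus contains a returned point. By Proposition 3.2 there are no others. □

**3.2. The cost of the schedule.**

THEOREM 3.4. *Let Assumption 2.1 hold and put $\kappa=\kappa_s(f)$. Every stage of (2.2) with $2^{js}\ge4(n+1)\kappa$ returns an exact list. The first such stage ends after a total of at most $C\kappa^{(2n-1)/s}$ evaluations. As $j\to\infty$, the returned points converge to the respective local minimizers.*

*Proof.* For such $j$ we have $(n+1)[f]_sh^s\le D/4$. This is condition 2 of Proposition 3.3. It also gives condition 3, by (3.1) and $(\sqrt n)^s\le n$. By Lemma 3.1, $\Delta/2\le\hat\Delta\le\Delta$. Since $[f]_s\le\kappa\Delta$ and $\Delta\le\kappa D$,

$$n[f]_sw^s\le n\kappa\Delta\,4^{-js}\le\tfrac14\Delta\,2^{-js}\le e\le\kappa D\,2^{-js}\le D/4,$$

which is condition 1. By (2.1), stage $j$ costs at most $C2^{j(2n-1)}$ evaluations, and summation gives the bound.

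The set $B$ in the preceding proof is compact, and $x$ is the only minimizer of $f$ on it. The returned points in $B$ have values tending to $f(x)$, so they converge to $x$. □

REMARK 3.5. If $m$ and a bound $\kappa\ge\kappa_s(f)$ are known, then $C\kappa^{n/s}$ evaluations suffice. Take $h=H=w$ to be the largest dyadic length with $4(n+1)\kappa h^s\le1$. The margin $e=D/4$ gives an exact list, and the set of active boxes shrinks as $e$ grows. Therefore any margin that leaves exactly $m$ active boxes gives the same list.

**3.3. Using prior information.** We now treat steepness and depth separately. Let $L_0\ge1$ be a constant depending only on $n$, fixed in Section 4, and let

$$\Sigma=\{(s,L,\delta):\ 1\le s\le2,\ \ L\ge L_0,\ \ 0<\delta\le1/4\}.$$

For $\sigma=(s,L,\delta)\in\Sigma$, let $\mathcal F(\sigma)$ be the class of functions with finitely many local minimizers such that

$$[f]_s\le L\,\Delta(f),\qquad D(f)\ge\delta\,\Delta(f).$$

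Every function satisfying Assumption 2.1 belongs to one of these classes. Prior information is a nonempty set $S\subset\Sigma$, together with the promise that $f\in\mathcal F(S)=\bigcup_{\sigma\in S}\mathcal F(\sigma)$. For $\sigma=(s,L,\delta)$ and $\sigma'=(s',L',\delta')$, define

$$\varphi(\sigma,\sigma')=\Big(\frac L\delta\Big)^{1/s}\Big(\frac{L'}\delta\Big)^{(n-1)/s'},\qquad \Phi(S)=\sup_{\sigma,\sigma'\in S}\varphi(\sigma,\sigma').\tag{3.2}$$

The second factor combines the depth of one class with the steepness of the other.

THEOREM 3.6. *If $\Phi(S)<\infty$, there is a deterministic method that uses at most $C\Phi(S)$ evaluations on any function and returns an exact list for every $f\in\mathcal F(S)$.*

*Proof.* Put $k(\sigma)=(L/\delta)^{1/s}$ and $K(\delta)=\sup_{\sigma'\in S}(L'/\delta)^{1/s'}$. For $\sigma\in S$,

$$k(\sigma)\le K(\delta),\qquad k(\sigma)^n\le k(\sigma)K(\delta)^{n-1}\le\Phi(S).\tag{3.3}$$

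In particular, $k$ is bounded on $S$ and $\delta$ is bounded away from zero. Let $H(\sigma)$ be the largest dyadic length not exceeding $1/(64nk(\sigma))$. Set $h=\min_SH(\sigma)$ and evaluate $f$ on $M_h$.

Call $\sigma\in S$ *plausible* if, on each box of side $H(\sigma)$, the computed values are within $\delta\hat\Delta/32$ of an affine function. If no triple is plausible, return any point. Otherwise choose a plausible $\hat\sigma$ whose depth parameter $\hat\delta$ is at most twice the infimum over plausible triples. Complete Algorithm 2.1 with

$$H=H(\hat\sigma),\qquad e=\hat\delta\hat\Delta/8,$$

and with $w$ the largest dyadic length not exceeding $1/(64nK(\hat\delta))$. By (2.1) and (3.3), the cost is at most $C\Phi(S)$.

Now let $f\in\mathcal F(\sigma)$ with $\sigma=(s,L,\delta)\in S$. Then

$$n[f]_sh^s\le n[f]_sH(\sigma)^s\le\delta\Delta/64\le D/64 .$$

This gives condition 2 of Proposition 3.3, and $\hat\Delta\ge\Delta/2$. On a box of side $H(\sigma)$, the function $f$ is within $n[f]_sH(\sigma)^s$ of a constant if $s=1$, and of a tangent plane if $s>1$. Hence $\sigma$ is plausible and $\hat\delta\le2\delta$. Since $K(\hat\delta)\ge(L/\hat\delta)^{1/s}$,

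$$n[f]_sw^s\le\hat\delta\Delta/64\le e\le\delta\Delta/4\le D/4,$$

which is condition 1. Finally, by Lemma 3.1, on each whole box of side $H$ the function $f$ is within $\hat\delta\hat\Delta/32+n[f]_sh^s\le D/8$ of an affine function. Condition 3 follows. □

## 4. Lower bounds.

The hard function has a shallow well behind a ridge that is folded about $k$ times. The ridge has area of order $k$, so there is room for order $kK^{n-1}$ disjoint gates of width $1/K$. Any one gate, reached by a very thin channel across the nearly flat floor of the well, destroys the local minimizer.

**4.1. A ridge with many gates.**

LEMMA 4.1. *There are constants $k_0,C_0\ge1$ and $c_0>0$, depending only on $n$, with the following property. For $0<\delta\le1/4$ and $K\ge k\ge k_0$, there are $f_0,\dots,f_M\in C^\infty(\Omega)$, with $M\ge c_0kK^{n-1}$, such that, for all $s\in[1,2]$:*

* *(a) $f_0$ has exactly two local minimizers, $1\le\Delta(f_0)\le2$, $D(f_0)\ge2\delta$, and $[f_0]_s\le C_0(1+\delta k^s)$;*
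* *(b) for $i\ge1$, $f_i$ has exactly one local minimizer, $\Delta(f_i)\ge1$, and $[f_i]_s\le C_0(1+\delta K^s)$;*
* *(c) for each $x\in\Omega$, $f_i(x)\ne f_0(x)$ holds for at most two indices $i$.*

*Moreover, for any given $h\ge4/K$, one can arrange that $f_1=f_0$ on $M_h$.*

*Proof.* **Step 1: a folded coordinate.** Put $\theta=1/80$ and $t_0=n/2$. Fix a smooth $b:[0,1]\to[0,1]$ that equals $1$ on $[2/5,3/5]$, vanishes outside $(1/5,4/5)$, and satisfies $|b'|\le10$. Define

$$u(x)=x_1+\dots+x_n+4\theta\,b(x_n)\sin(kx_1).$$

Write $\bar x=(x_1,\dots,x_{n-1})$. Since $\partial_nu\ge1/2$, the map $\Psi(x)=(\bar x,u(x))$ is a diffeomorphism of $\Omega$ onto the convex set

$$P=\{(\bar x,t):\ \bar x\in[0,1]^{n-1},\ \ 0\le t-x_1-\dots-x_{n-1}\le1\}.$$

Hence the only local minimizer of $u$ is $0$, and its only local maximizer is $\mathbf 1=(1,\dots,1)$.

**Step 2: the function $f_0$.** Let $\psi(t)=\exp(1-1/(1-t^2))$ for $|t|<1$, and $\psi(t)=0$ otherwise. Let $q(t)=\exp(-1/t)$, with $q(0)=0$. Fix a smooth function $p\ge-q$ on $[0,n]$ that vanishes to infinite order at $0$, increases strictly on $[0,t_0]$, decreases strictly on $[t_0,n]$, and equals $-q$ on $[t_0+\theta,n]$. For a number $\varepsilon>0$, to be chosen last, set

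$$a(t)=-\varepsilon q(t)-\psi\Big(\frac{t-n}\theta\Big),\qquad \alpha(t)=\varepsilon\,(p(t)+q(t)),\qquad \beta(t)=2\delta\,\psi\Big(\frac{t-t_0}\theta\Big),$$

and $f_0=(a+\alpha+\beta)\circ u$.

The function $a$ is strictly decreasing on $[0,n]$, and $\alpha,\beta\ge0$. The sum $a+\alpha+\beta$ increases strictly on $[0,t_0]$, from $0$ to $2\delta+\varepsilon p(t_0)$. It then decreases strictly to $-1-\varepsilon q(n)$. So the local minimizers of $f_0$ are $0$ and $\mathbf 1$, and $D(f_0)\ge2\delta$. For small $\varepsilon$ we have $1\le\Delta(f_0)\le2$.

**Step 3: the gates.** Write $x=(x_1,y)$ with $y\in\mathbb R^{n-1}$. A gate is a cylinder

$$G_i=\{x:\ |x_1-\xi_i|\le\pi/(3k),\ \ |y-y_i|\le1/K\},\qquad \xi_i\in(2\pi/k)\mathbb Z .$$

Take the points $y_i$ from a translate of $(3/K)\mathbb Z^{n-1}$, and keep the gates contained in the cube $\|x-\frac12\mathbf 1\|_\infty\le\theta/(2n)$. For large $k_0$ this gives $M\ge c_0kK^{n-1}$ disjoint gates.

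On a gate, $b=1$, $\partial_1u\ge1$, and $|x_1+\dots+x_n-t_0|\le\theta/2$. At its two ends $\sin(kx_1)=\mp\sqrt3/2$. Therefore, along every segment crossing the gate in the $x_1$ direction, $u$ increases from below $t_0-2\theta$ to above $t_0+2\theta$. In particular, $(u,y)$ are coordinates on the gate.

Put $Y_i(x)=\psi(K|y-y_i|)$ on $G_i$, and $Y_i=0$ elsewhere. The product $\beta(u)Y_i$ is smooth, because $\beta(u)$ vanishes near both ends of the gate.

**Step 4: the channels.** We construct smooth curves $\gamma_i:[0,t_0+2\theta]\to\Omega$ with $u(\gamma_i(t))=t$.

Parametrize the axis $\{y=y_i\}$ of $G_i$ by $t=u$, and put $t_1=t_0-3\theta/2$. Take an open ball $V_i\subset\Psi(G_i)$ centered at the image of the axis point with $t=t_1$. Choose pairwise distinct vectors $v_i\in\mathbb R^{n-1}$ with $(t_1v_i,t_1)\in V_i$. The ray $t\mapsto(tv_i,t)$ runs inside $P$ from the origin into $V_i$. For $t$ in a short closed interval around $t_1$, ending before $t_0-\theta$, both the ray and the image of the axis lie in $V_i$. Let $\Psi\circ\gamma_i$ follow the ray before this interval and the axis after it, and interpolate by smooth convex combinations on the interval.

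For $\rho>0$ and $0<u(x)\le t_0+2\theta$, put

$$X_i(x)=\psi\left(\frac{|\bar x-\bar\gamma_i(u(x))|}{\rho\,u(x)}\right),$$

and set $X_i=0$ elsewhere. The product $\alpha(u)X_i$ is smooth. Indeed, $\alpha$ vanishes beyond $t_0+\theta$ and vanishes to infinite order at $0$, while the derivatives of $X_i$ grow only polynomially in $1/u$.

Choose $\rho$ so small that the following hold.

* (i) The cones $\{|\bar x-u(x)v_i|<\rho u(x)\}$ are disjoint, and $\{X_i>0\}$ lies in the union of the $i$th cone and the interior of $G_i$.
* (ii) For $|t-t_0|\le\theta$, the function $|y-y_i|^2$ on the level set $\{u=t\}$, viewed as a function of $\bar x$, is convex on the ball $|\bar x-\bar\gamma_i(t)|\le\rho t$.

Property (i) holds for small $\rho$ by compactness. For (ii), both $\bar x$ and $y$ are local coordinates on the level set, so the Hessian at $\bar\gamma_i(t)$ is positive definite, and compactness in $t$ applies. None of these choices depends on $\varepsilon$.

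Define

$$f_i=f_0-R_i,\qquad R_i=\alpha(u)X_i+\beta(u)Y_i\ \ge0 .$$

A point belongs to at most one cone and at most one gate, which proves (c).

**Step 5: $f_i$ has one local minimizer.** Let $x$ be a local minimizer of $f_i$, and let $t=u(x)$. Along $\gamma_i$, the function $f_i$ equals $a$, which is strictly decreasing. So $x$ is not a point $\gamma_i(t)$ with $t\le t_0+\theta$. In particular, $x\neq0$.

Suppose that $\alpha(t)X_i(x)>0$. Move $\bar x$ straight towards $\bar\gamma_i(t)$ while keeping $u=t$; this is feasible because $P$ is convex. Then $X_i$ increases strictly, and $\beta(t)Y_i$ does not decrease, by (ii). Thus $f_i$ decreases, a contradiction.

Suppose next that $\alpha(t)X_i(x)=0$ and $\beta(t)Y_i(x)>0$. Move $y$ towards $y_i$ inside the gate while keeping $u=t$. Then $Y_i$ increases strictly, and the other term of $R_i$ stays nonnegative. Again $f_i$ decreases.

Hence $R_i(x)=0$. As $f_i\le f_0$, the point $x$ is also a local minimizer of $f_0$, so $x=\mathbf 1$. Moreover, $\Delta(f_i)\ge f_i(0)-f_i(\mathbf 1)\ge1$.

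**Step 6: the seminorms.** Choose $\varepsilon$ so small that all terms containing it have first and second derivatives bounded by $1$. The term $\psi((u-n)/\theta)$ is supported where $x_n>4/5$. There $u$ is linear, so this term has derivatives bounded by $C$.

For $j=1,2$, the $j$th derivatives of $\beta(u)$ are at most $C\delta k^j$, and those of $\beta(u)Y_i$ are at most $C\delta K^j$. This gives the bounds in (a) and (b) for $s=1$. For $s>1$ they follow from $\min\{1,kr\}\le(kr)^{s-1}$ and the same inequality with $K$.

Finally, suppose that $h\ge4/K$ is given. Translate the lattice in Step 3 so that the last coordinate of the center of $G_1$ is at distance at least $1/K$ from $h\mathbb Z$. The interior of $G_1$ then misses $M_h$. Choose $v_1$ so that its ray misses the finite set $\Psi(M_h\setminus\{0\})$, and $\rho$ so small that the first cone misses $M_h$. Then $f_1=f_0$ on $M_h$. □

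We fix $L_0=(2C_0k_0)^2$.

**4.2. The optimal complexity.** Let $N(S)$ be the least $N$ for which some randomized method, using at most $N$ evaluations, returns an exact list with probability at least $2/3$ for every $f\in\mathcal F(S)$. Set $N(S)=\infty$ if there is no such $N$.

THEOREM 4.2. *For every nonempty $S\subset\Sigma$,*

$$c\,\Phi(S)\le N(S)\le C\,\Phi(S).$$

*The upper bound is attained deterministically. The lower bound holds even for deciding whether a $C^\infty$ function in $\mathcal F(S)$ has one local minimizer or two.*

*Proof.* The upper bound is Theorem 3.6. Let $\sigma,\sigma'\in S$. We may assume that $(L'/\delta)^{1/s'}\ge(L/\delta)^{1/s}$, since otherwise replacing $\sigma'$ by $\sigma$ increases $\varphi$. Apply Lemma 4.1 with

$$k=\frac{(L/\delta)^{1/s}}{2C_0}\ge k_0,\qquad K=\frac{(L'/\delta)^{1/s'}}{2C_0}.$$

Then $[f_0]_s\le C_0+L/2\le L$, so $f_0\in\mathcal F(\sigma)$. Likewise $[f_i]_{s'}\le L'$ for $i\ge1$. A function with one local minimizer has $D=\Delta$, so $f_i\in\mathcal F(\sigma')$.

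Run a successful method on $f_0$, with at most $N$ evaluations. By (c), for some $i\ge1$ the probability that it evaluates a point where $f_i\ne f_0$ is at most $2N/M$. Outside this event, with the same random choices, it behaves identically on $f_i$. It must report two minimizers with probability at least $2/3$ on $f_0$ and at most $1/3$ on $f_i$. Hence $N\ge M/6\ge c\,\varphi(\sigma,\sigma')$. □

COROLLARY 4.3. *Let $s\in[1,2]$ and $\kappa\ge4L_0$, and consider the functions satisfying Assumption 2.1 with $\kappa_s(f)\le\kappa$. Computing an exact list has deterministic and randomized complexity $\Theta(\kappa^{(2n-1)/s})$. A uniform mesh $M_h$ whose values determine $m$ throughout this class has at least $c\kappa^{2n/s}$ points.*

*Proof.* The upper bound is Theorem 3.4. The class contains $\mathcal F(\sigma)$ and $\mathcal F(\sigma')$ for $\sigma=(s,L_0,L_0/\kappa)$ and $\sigma'=(s,\kappa/4,1/4)$. For this pair, the preceding proof has $k\ge c\kappa^{1/s}$ and $K\ge c\kappa^{2/s}$, which gives the lower bound. The last assertion of Lemma 4.1 forces $h<4/K$. □

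The $2^n$-Centers points up to level $j$ lie in $M_{2^{-j-1}}$. Evaluating only these points, level by level, therefore requires order $\kappa^{2n/s}$ evaluations or more, whatever merging rule is used.

**4.3. Guarantees without prior information.** An *anytime method* displays a list after each evaluation. Call $T:\Sigma\to[1,\infty]$ *attainable* if there are a constant $\Lambda$ and a possibly randomized anytime method with the following property: for all $\sigma\in\Sigma$, $f\in\mathcal F(\sigma)$ and $N\ge\Lambda T(\sigma)$, the list displayed after $N$ evaluations is exact with probability at least $2/3$. The method is not told $\sigma$.

THEOREM 4.4. *A function $T$ is attainable if and only if, for some constant $\Lambda'$,*

$$\varphi(\sigma,\sigma')\le\Lambda'\max\{T(\sigma),T(\sigma')\}\qquad\text{for all }\sigma,\sigma'\in\Sigma.\tag{4.1}$$

*In that case it is attained by a deterministic method.*

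*Proof.* For necessity, stop the method after $\lceil\Lambda\max\{T(\sigma),T(\sigma')\}\rceil$ evaluations and apply Theorem 4.2 to $S=\{\sigma,\sigma'\}$.

For sufficiency, put $S_j=\{T\le2^j\}$, so that $\Phi(S_j)\le\Lambda'2^j$ whenever $S_j$ is nonempty. Run the method of Theorem 3.6 for these sets in turn, and display the last completed list. If $f\in\mathcal F(\sigma)$, every stage with $2^j\ge T(\sigma)$ returns an exact list. The first such stage ends within $C\Lambda'T(\sigma)$ evaluations. □

COROLLARY 4.5. *Fix $s\in[1,2]$ and $p,q>0$. The guarantee $T=(L^p\delta^{-q})^{1/s}$, with $T=\infty$ for other smoothness values, is attainable if and only if*

$$p\ge n\qquad\text{and}\qquad\frac{n-1}p+\frac nq\le1 .$$

*Proof.* Condition (4.1) says that $L\,L'^{\,n-1}\delta^{-n}=O(R)$, where $R=\max\{L^p\delta^{-q},L'^{\,p}\delta'^{-q}\}$.

Under the stated inequalities, $L'^{\,n-1}\le R^{(n-1)/p}$ and $L\delta^{-n}\le(L^p\delta^{-q})^{1-(n-1)/p}$. The product is therefore at most $R$.

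Conversely, taking $L=L'\to\infty$ and $\delta=\delta'=1/4$ gives $p\ge n$. Taking $L=L_0$, $\delta'=1/4$, $L'=\delta^{-q/p}$ and $\delta\to0$ gives $n+(n-1)q/p\le q$. □

Equal exponents require $p=q\ge2n-1$. A method that keeps the exponent $p=n$ in the steepness must accept $q\ge n^2$ in the depth.

## 5. The cost of one merging decision.

In Lemma 4.1 the cost came from the area of a ridge. We now show that an area governs the cost for every Lipschitz function. Assumption 2.1 is not needed here.

Fix $a,b\in\Omega$ and a level $\tau\ge\max\{f(a),f(b)\}$. The points are *joined* if they lie in the same component of $\{f\le\tau\}$, and *apart* otherwise. A *fence* is a union $U$ of boxes from a dyadic partition of $\Omega$ such that $a\in U$, $b\notin U$, and $f>\tau$ on $\partial U$.

A fence exists exactly when the points are apart. Indeed, in that case the compact set $\{f\le\tau\}$ splits into two disjoint compact parts containing $a$ and $b$ respectively, and sufficiently small boxes meeting the first part form a fence. The converse is clear. Define

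$$A(f)=\inf_{U\text{ a fence}}\ \int_{\partial U}\frac{d\mathcal H^{n-1}(x)}{(f(x)-\tau)^{n-1}},$$

where $\mathcal H^{n-1}$ is surface measure.

In this section $L$ is an absolute bound on the Lipschitz constant. An *$L$-test* is a method that, given $a,b,\tau,L$, may stop and announce "apart". On every $L$-Lipschitz function for which the points are joined, it must do so with probability at most $1/3$.

THEOREM 5.1. *Let $f$ be Lipschitz, and let $a$ and $b$ be apart.*

1. *If $L\ge4[f]_1$ and a randomized $L$-test announces "apart" on $f$ within $N$ evaluations with probability at least $2/3$, then $N\ge c\,A(f)L^{n-1}$.*
2. *There are deterministic $L$-tests, not depending on $f$, that announce "apart" on $f$ within $(C\,A(f)+o(1))L^{n-1}$ evaluations as $L\to\infty$.*

*Proof.* **Part 1.** For a Borel set $E$, let $\mu(E)$ be the expected number of the first $N$ evaluation points on $f$ that lie in $E$. Then $\mu(\Omega)\le N$. Put $r(z)=(f(z)-\tau)/L$.

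For a path $\gamma$ from $a$ to $b$, the function

$$g=\min\{f,\ \tau+L\operatorname{dist}(\cdot,\gamma)\}$$

is $L$-Lipschitz, and the points are joined for $g$. It differs from $f$ exactly where $\operatorname{dist}(z,\gamma)<r(z)$. As in Theorem 4.2, this set must have $\mu$-measure at least $1/3$. Choose $r_0>0$ with $\mu\{0<r<r_0\}\le1/12$, and let $\nu$ be the restriction of $\mu$ to $\{r\ge r_0\}$. For every such path,

$$\nu\{z:\ \operatorname{dist}(z,\gamma)<r(z)\}\ge1/4.\tag{5.1}$$

Since $[f]_1\le L/4$, for $r(z)>0$ we have

$$f-\tau\ge Lr(z)/4\quad\text{on }B(z,3r(z))\cap\Omega,\qquad |a-z|,\ |b-z|\ge4r(z).\tag{5.2}$$

Divide $\Omega$ into boxes of dyadic side $h\le r_0/\sqrt n$, and give each wall the weight

$$\lambda(F)=\int\frac h{r(z)}\,\mathbf 1\big[F\subset B(z,3r(z))\big]\,d\nu(z).$$

Consider a chain of adjacent boxes from a fixed box containing $a$ to any box containing $b$. Let $\gamma$ go from $a$ to $b$ through their centers. If $\operatorname{dist}(z,\gamma)<r(z)$ and $r(z)\ge r_0$, then by (5.2) the path crosses the shell between radii $r(z)$ and $2r(z)$ about $z$. This takes at least $r(z)/h$ steps between centers, and the walls crossed in these steps lie in $B(z,3r(z))$. By (5.1), the chain has total weight at least $1/4$.

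Let $d(Q)$ be the least weight of a chain from the fixed box to $Q$. For $0<t<1/4$, let $U_t$ be the union of the boxes with $d(Q)\le t$. It contains $a$ but not $b$. Its boundary walls have positive weight, so $f>\tau$ on them by (5.2). Thus $U_t$ is a fence.

A wall $F$ lies on $\partial U_t$ for a set of values $t$ of length at most $\lambda(F)$. Also, $B(z,3r(z))$ contains at most $C(r(z)/h)^n$ walls. Integrating over $t$ and using (5.2),

$$\frac{A(f)}4\le\sum_{F:\,\lambda(F)>0}\lambda(F)\int_F(f-\tau)^{1-n}
\le C\int\frac hr\Big(\frac rh\Big)^nh^{n-1}(Lr)^{1-n}\,d\nu\le CL^{1-n}N .$$

**Part 2.** Let $h$ be the largest dyadic length not exceeding $L^{-1/3}$, and evaluate $f$ on $M_h$. This costs $o(L^{n-1})$ evaluations. For each wall $F$ of side $h$, put

$$\eta(F)=\min_{M_h\cap F}f-\tau-\sqrt h .$$

Consider the unions of boxes that contain $a$ but not $b$ and have $\eta(F)>0$ on all boundary walls. If there is one, choose one minimizing the sum of $h^{n-1}\eta(F)^{1-n}$ over those walls. Subdivide each of its boundary walls into $\lceil\sqrt nLh/\eta(F)\rceil^{n-1}$ equal cubes and evaluate $f$ at their centers. Announce "apart" if every value on each such wall $F$ is at least $\tau+\eta(F)$. In all other cases make no announcement.

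Every point of $F$ is within $\eta(F)/(2L)$ of a center. For an $L$-Lipschitz function, an announcement therefore proves that the chosen union is a fence. So this is an $L$-test.

For the given $f$ and all large $L$, we have $f-\tau-2\sqrt h\le\eta(F)\le f-\tau$ on every wall $F$. Each fixed fence is then eventually admissible, and its sum converges to its integral. Hence the minimal sum is at most $A(f)+o(1)$, and the final check succeeds. Since $\eta(F)\le\Delta(f)$ and $Lh\to\infty$, the rounding contributes a factor $1+o(1)$. The bound follows. □

## 6. Conclusions.

One active point per local minimizer can be obtained for every Lipschitz function on a box with finitely many local minimizers. The optimal cost is of order $\kappa^{2n-1}$, although $O(\kappa^n)$ evaluations already place a point in every well. The excess is spent on verifying ridges, which is why an optimal search step can concentrate on walls. The lower bounds cover every adaptive use of function values, and hence every choice of poll directions and comparison radii.

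The results count evaluations in fixed dimension, and the constants in the upper bounds grow at least exponentially with $n$. We make no claim about numerical performance. The hard functions have a very flat well, so a quantitative growth condition at the minimizers may lower the exponent. Smoothness above $s=2$, noisy values and general feasible regions are not treated here.
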